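# Growing Cesàro Sums Can Replace Vanishing Step Sizes in Hybrid Algorithms for Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone Lipschitzian variational inequality over the common fixed point set of a nonexpansive semigroup in a Hilbert space, and ask whether growing averaging horizons can replace vanishing step sizes. For Cesàro sums they can. We give an algorithm with five sequences and constant coefficients which, with explicit horizons independent of the problem, converges strongly for every semigroup having a common fixed point. One auxiliary sequence starts at zero; if the fixed point set contains no line, all initial values are arbitrary. For exact Cesàro integrals with horizons bounded away from zero the answer is the opposite. In infinite dimension, no algorithm with finitely many sequences and constant coefficients converges to the solution, even weakly, from all initial values and for all semigroups whose fixed point set is nonempty and contains no line.

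## 1. Introduction

Throughout, $H$ is a real Hilbert space. A *nonexpansive semigroup* on a set $D\subset H$ is a family $S=\{T(\tau):\tau\ge0\}$ of nonexpansive self-mappings of $D$ such that $T(0)=I$, $T(\tau+\tau')=T(\tau)T(\tau')$, and all orbits are continuous. Unless stated otherwise, $D=H$ and the common fixed point set $\operatorname{Fix}(S)$ is nonempty.

Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. We seek the unique $x^*\in\operatorname{Fix}(S)$ satisfying
$$\langle Fx^*,c-x^*\rangle\ge0,\qquad\forall c\in\operatorname{Fix}(S).\tag{1.1}$$

For a single mapping $T$, Yamada [1] avoided projecting onto the constraint set by iterating
$$x_{n+1}=Tx_n-\lambda_nF(Tx_n).\tag{1.2}$$
His theorem and its refinement by Xu and Kim [2] require $\lambda_n\to0$. Recent diagonal methods for hierarchical problems also put a vanishing weight on the upper-level operator [3, 4].

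For semigroups, Yang, Yao, Liou and Chen [5] studied
$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nA_{t_n}y_n,\qquad A_ty=\frac1t\int_0^tT(\tau)y\,d\tau,\tag{1.3}$$
with $t_n\to\infty$. Their parameter conditions do not include $\lambda_n\to0$, and they show that both sequences converge strongly to $x^*$ exactly when $\lambda_nFx_n\to0$. For a constant step, however, this criterion forces $Fx^*=0$, so the constraint must be inactive.

This suggests the following question.

*Can (1.1) be solved by an algorithm with constant coefficients, in which only the Cesàro means of the semigroup change from step to step?*

For a linear semigroup it can. There $A_t$ converges strongly to the metric projection onto $\operatorname{Fix}(S)$, so $x_{n+1}=A_{t_n}(x_n-\lambda Fx_n)$ converges to $x^*$ for small $\lambda>0$. For a nonlinear semigroup the means converge weakly [6], and their limit need not be the metric projection. The methods known to us that avoid vanishing weights need something more: exact projections [7], affine constraints [8], or coefficients computed from the iterates [9].

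We show that the answer depends on how the means are formed.

- **Cesàro integrals (Theorem 3.1).** Suppose $\dim H=\infty$ and the horizons are bounded away from zero. For every algorithm with finitely many sequences and constant coefficients, there are initial values from which it generates identical iterates on two problems with different solutions. Neither fixed point set contains a line.
- **Cesàro sums (Theorem 3.3).** If the integrals are replaced by suitable Riemann sums, an explicit algorithm with constant coefficients converges strongly to $x^*$ for every $S$. The step $\lambda\in(0,2\eta/\kappa^2)$ is fixed and $Fx^*$ may be nonzero. One sequence starts at zero, and even this is unnecessary if $\operatorname{Fix}(S)$ contains no line.

The difference comes from the small weight that a Riemann sum gives to the node $\tau=0$. That weight multiplies only residuals $y-T(\tau)y$ of the semigroup. The difficulty is to make it do the work of a vanishing step on $F$, with no information about the range of those residuals.

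Several ideas are borrowed. The model of an algorithm, and the requirement of convergence from every initial state, follow Ryu [10]. Prescribing orbits and then extending them goes back to Genel and Lindenstrauss [11]; see also [12]. Lemma 2.5(ii) refines a standard computation of nonlinear ergodic theory [6, 13]. The auxiliary sequences in Algorithm 3.2 were suggested by Pazy's theorem on the drift of nonexpansive iterations [14], and they drive a primal-dual system of augmented Lagrangian type.

## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. A *mean* of $S$ is a mapping $y\mapsto\int T(\tau)y\,d\nu(\tau)$, where $\nu$ is a probability measure on $[0,\infty)$. Besides $A_t$, we use the Cesàro sums
$$K_{m,h}y=\frac1{m+1}\sum_{k=0}^mT(kh)y,\qquad R_{m,h}y=\frac1m\sum_{k=1}^mT(kh)y.\tag{2.1}$$
Both discretize $A_{mh}$, and
$$K_{m,h}-R_{m,h}=\frac1{m+1}(I-R_{m,h}).\tag{2.2}$$
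The odd part of a mapping $R$ is $\widehat Ry=\frac12(Ry-R(-y))$. If $R$ is nonexpansive, then $\|\widehat Ry\|\le\|y\|$.

**Definition 2.1.** An *algorithm with constant coefficients* has a state $X_n\in H^d$ and makes $r$ evaluations per step, where $d$ and $r$ are finite.

- The $i$th evaluation point is a linear combination of the components of $X_n$ and the preceding $i-1$ values.
- The $i$th evaluation either applies $F$ at every step, or applies at step $n$ a mean with measure $\nu_{n,i}$.
- Each component of $X_{n+1}$ is a linear combination of the components of $X_n$ and the $r$ values.

All coefficients are real numbers independent of $n$. The first component of $X_n$ is the output $x_n$.

Scheme (1.3) with constant $\lambda_n$ and $\alpha_n$ is an example. The next three lemmas are known.

**Lemma 2.2** (see [1]). *If $0<\lambda<2\eta/\kappa^2$, then $I-\lambda F$ is a contraction with constant $\vartheta=\sqrt{1-\lambda(2\eta-\lambda\kappa^2)}$. Consequently $F$ is bijective, and $F^{-1}$ is $\eta^{-1}$-Lipschitzian.*

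**Lemma 2.3** (see [15]). *Suppose $a_n\ge0$ and $a_{n+1}\le(1-b_n)a_n+b_ns_n+e_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$, $\limsup s_n\le0$, $e_n\ge0$ and $\sum e_n<\infty$. Then $a_n\to0$.*

**Lemma 2.4** (Kōmura [16]; see also [17]). *A nonexpansive semigroup on a subset $D$ of a real Hilbert space extends to a nonexpansive semigroup on a closed convex set containing $D$.*

We also need two further lemmas, which we prove.

**Lemma 2.5.** *Let $c\in\operatorname{Fix}(S)$, $R=R_{m,h}$ and $t=mh$, and put*
$$\Delta(y)=\bigl(2\langle y-Ry,y-c\rangle\bigr)^{1/2},\qquad D(y)=\Delta(y)+\Delta(-y).$$
*Let $y,p\in H$, let $\tau$ be a positive integer multiple of $h$, and write $p'=T(\tau)p$ and $\rho=\|p-c\|$. Then*

(i) $\|y-Ry\|\le\Delta(y)$;

(ii) $\langle p-p',Ry-\frac12(p+p')\rangle\le\frac{2\tau}t\Delta(y)(\|y-c\|+\rho)$;

(iii) $|\langle p-p',y\rangle|\le2\rho(\rho+\|c\|+D(y))+\frac{2\tau}tD(y)(\|y\|+\|c\|+\rho)$;

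(iv) $\|\frac12(y+\widehat Ry)\|^2\le\|y\|^2-\frac1{32}D(y)^2+2\|c\|^2$.

*Proof.* Write $y_k=T(kh)y$. Expanding $\|y_k-c\|^2\le\|y-c\|^2$ gives
$$\|y-y_k\|^2\le2\langle y-y_k,y-c\rangle.\tag{2.3}$$
Hence $\Delta(y)$ is well defined and $\frac1m\sum_{k=1}^m\|y-y_k\|\le\Delta(y)$, which proves (i). Averaging $\|y-y_m\|\le\|y-y_k\|+\|y-y_{m-k}\|$ over $k$ also gives $\|y-y_m\|\le2\Delta(y)$.

Let $\tau=jh$ and $b_k=\|y_k-p'\|^2$. Since $b_{k+j}\le\|y_k-p\|^2$,
$$2\langle p-p',y_k-\tfrac12(p+p')\rangle=b_k-\|y_k-p\|^2\le b_k-b_{k+j}.$$
Moreover,
$$\sum_{k=1}^m(b_k-b_{k+j})=\sum_{k=1}^j(b_k-b_{k+m})\le2j\|y-y_m\|(\|y-c\|+\rho).$$
This proves (ii).

For (iii), write
$$y=(y-Ry)+\bigl(Ry-\tfrac12(p+p')\bigr)+\tfrac12(p+p').$$
Use (i), (ii), $\|p-p'\|\le2\rho$ and $\|\frac12(p+p')\|\le\rho+\|c\|$. Then repeat the argument with $-y$.

For (iv), put
$$g=\tfrac12(y-\widehat Ry)=\tfrac14\bigl[(y-Ry)-(-y-R(-y))\bigr].$$
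By (i), $\|g\|\le D(y)/4$, and
$$\langle g,y\rangle\ge\tfrac18\bigl(\Delta(y)^2+\Delta(-y)^2\bigr)-\tfrac14D(y)\|c\|\ge\tfrac1{16}D(y)^2-\tfrac14D(y)\|c\|.$$
Thus $\|y-g\|^2\le\|y\|^2-\frac1{16}D(y)^2+\frac12D(y)\|c\|$, and Young's inequality gives (iv). ∎

The next lemma provides nonconstant orbits whose Cesàro integrals are exactly equal to their limit.

**Lemma 2.6.** *Let $\dim H=\infty$, let $E\subset H$ be a nonzero finite-dimensional subspace, and let $\delta>0$. There are nonexpansive semigroups $S_1,S_2$ on $H$ with the following properties.*

(i) *$\operatorname{Fix}(S_1)=\{0\}$, while $\operatorname{Fix}(S_2)$ contains a neighborhood of $0$ in $E$ and contains no line.*

(ii) *For both semigroups and every $\ell\in E$ with $\|\ell\|\ge\delta$,*
$$T(\tau)\ell=0\quad(\tau\ge1),\qquad\int_0^1T(\tau)\ell\,d\tau=0.\tag{2.4}$$

*Proof.* Regard $L^2((0,1);\mathbb C)$ as a real Hilbert space, and define
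$$\varphi_\tau(s)=e^{2\pi i\tau/s}\,\mathbf 1_{\{s>\tau\}},\qquad\tau\ge0.$$
This curve is continuous, $\|\varphi_0\|=1$, and $\varphi_\tau=0$ for $\tau\ge1$. Since $\int_0^se^{2\pi i\tau/s}d\tau=0$, we have $\int_0^1\varphi_\tau\,d\tau=0$. Also,
$$\langle\varphi_\tau,\varphi_{\tau'}\rangle=\int_\tau^1\cos\frac{2\pi(\tau-\tau')}s\,ds,\qquad0\le\tau'\le\tau\le1.\tag{2.5}$$
Let $U$ be the closed real span of the curve. Embed $H_0=E\otimes U$ isometrically in $H$ so that $\ell\otimes\varphi_0=\ell$ for $\ell\in E$.

For $\tau'\le\tau$, $h>0$ and $\tau+h<1$, formula (2.5) gives
$$\frac d{dh}\|\ell\otimes\varphi_{\tau+h}-\ell'\otimes\varphi_{\tau'+h}\|^2=-\|\ell\|^2-\|\ell'\|^2+2\langle\ell,\ell'\rangle\cos\frac{2\pi(\tau-\tau')}{\tau+h}\le0.$$
For $\tau+h\ge1$ the squared distance is $\|\ell'\|^2(1-\tau'-h)_+$, which is also nonincreasing. Therefore
$$T(h)(\ell\otimes\varphi_\tau)=\ell\otimes\varphi_{\tau+h}\tag{2.6}$$
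is a well-defined nonexpansive semigroup on $D_1=\{\ell\otimes\varphi_\tau:\ell\in E,\ \tau\ge0\}$.

Next, for $0<\tau<1$,
$$\Bigl|\frac d{d\tau}\langle\varphi_\tau,\varphi_0\rangle\Bigr|\le1+\int_\tau^1\frac{2\pi}s\Bigl|\sin\frac{2\pi\tau}s\Bigr|ds\le1+4\pi^2<50.$$
If $\ell,e\in E$, $\|\ell\|\ge\delta$ and $\|e\|\le\delta/100$, it follows that
$$\frac d{d\tau}\|\ell\otimes\varphi_\tau-e\|^2\le-\|\ell\|^2+100\|\ell\|\|e\|\le0.$$
So we obtain a second nonexpansive semigroup on
$$D_2=\{\ell\otimes\varphi_\tau:\|\ell\|\ge\delta,\ \tau\ge0\}\cup\{e\in E:\|e\|\le\delta/100\}$$
by using (2.6) on the first set and fixing every point of the second.

The convex hulls of $D_1$ and $D_2$ contain all the lines $\mathbb R(\ell\otimes\varphi_\tau)$, so they are dense in $H_0$. Lemma 2.4, applied in $H_0$, extends both semigroups to $H_0$. Take their direct sums with $e^{-\tau}I$ on $H_0^\perp$. The resulting semigroups $S_1,S_2$ satisfy (ii).

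Any common fixed point $c$ of $S_j$ lies in $H_0$. Since the prescribed orbits end at $0$, it satisfies $\|c\|\le\|\ell\otimes\varphi_\tau-c\|$, and hence
$$2|\langle\ell\otimes\varphi_\tau,c\rangle|\le\|\ell\|^2.$$
For $S_1$ this holds for all $\ell$, so scaling $\ell$ gives $c=0$. For $S_2$ it holds when $\|\ell\|\ge\delta$. The direction of a line in $\operatorname{Fix}(S_2)$ would therefore belong to $H_0$ and be orthogonal to it. This proves (i). ∎

## 3. Main Results

We first show that exact integrals cannot replace vanishing steps.

**Theorem 3.1.** *Let $\dim H=\infty$, $F=I$ and $\sigma>0$. Fix the coefficients of an algorithm as in Definition 2.1. There are an initial state and two nonexpansive semigroups on $H$, with nonempty fixed point sets containing no line, such that:*

(i) *the corresponding solutions of (1.1) are different;*

(ii) *the algorithm generates the same states for both semigroups whenever each $\nu_{n,i}$, restricted to $[0,\sigma)$, is a multiple of Lebesgue measure, possibly zero.*

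*In particular, if the means used are $A_t$ with $t\ge\sigma$ or $T(\tau)$ with $\tau\ge\sigma$, then for one of the two semigroups $x_n$ does not converge weakly to $x^*$.*

*Proof.* By rescaling time we may take $\sigma=1$.

First consider the recursion obtained by replacing every mean by the constant mapping with value $p$. Regard $p$ as an additional, constant component of the state. Since $F=I$, the recursion is linear and is described by a matrix $\Lambda$ on $\mathbb R^{d+1}$.

Let $W$ be the real spectral subspace of $\Lambda$ for the eigenvalues of modulus at least $1$. The last coordinate is invariant under $\Lambda$, so it vanishes on the complementary spectral subspace. It is therefore not identically zero on $W$.

Choose a basis $\xi^1,\dots,\xi^k$ of $W$ and orthonormal vectors $e_1,\dots,e_k\in H$, with span $E$. Define
$$(X_0,p)=\sum_{j=1}^k\xi^j\otimes e_j.$$
Then $0\ne p\in E$. If $q_{n,i}$ is the argument of a mean in this recursion, then
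$$q_{n,i}-p=\sum_{j=1}^k\psi_i(\Lambda^n\xi^j)e_j\tag{3.1}$$
for some linear functional $\psi_i$ on $W$.

We claim that (3.1) is either always zero or bounded away from zero. Suppose $\psi_i\ne0$. In the complexification $W_{\mathbb C}$, the subspace $W_0=\bigcap_{n\ge0}\ker(\psi_i\Lambda^n)$ is proper and invariant. Choose $\xi$ representing an eigenvector of $\Lambda$ on $W_{\mathbb C}/W_0$, with eigenvalue $\zeta$. Then $\psi_i(\Lambda^n\xi)=\zeta^n\psi_i(\xi)$. Here $|\zeta|\ge1$, and $\psi_i(\xi)\ne0$ because $\xi\notin W_0$. Since $\xi$ is a complex linear combination of the $\xi^j$, the claim follows.

Thus there is $\delta>0$ such that every argument of a mean satisfies $q_{n,i}=p$ or $\|q_{n,i}-p\|\ge\delta$. Take the semigroups of Lemma 2.6 and translate them so that the origin moves to $p$. By (2.4), every mean allowed in (ii) sends every $q_{n,i}$ to $p$. By induction, the algorithm follows the linear recursion above for both semigroups.

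For $F=I$, the solution of (1.1) is the common fixed point of least norm. For the first semigroup it is $p$. The second fixes $(1-\theta)p$ for small $\theta>0$, so its solution is not $p$. ∎

We now turn to Cesàro sums. Given meshes $h_n>0$ and positive integers $m_n,l_n$, put
$$K_n=K_{m_n,h_n},\quad R_n=R_{m_n,h_n},\quad K_n'=K_{l_n,h_n},\quad R_n'=R_{l_n,h_n}.$$

**Algorithm 3.2.** Fix $\lambda\in(0,2\eta/\kappa^2)$. From $x_0,y_0,z_0,u_0,w_0\in H$, compute
$$\begin{aligned}
x_{n+1}&=x_n-\lambda(Fx_n-w_n),\\
y_{n+1}&=\tfrac12(y_n+\widehat R_ny_n)-w_n-\eta(u_n-x_n),\\
z_{n+1}&=\tfrac12(z_n+\widehat R_nz_n)+u_n-x_n,\\
u_{n+1}&=u_n+\tfrac12(\widehat K_ny_n-\widehat R_ny_n)-(K_n'u_n-R_n'u_n),\\
w_{n+1}&=w_n+\tfrac12(\widehat K_nz_n-\widehat R_nz_n).
\end{aligned}\tag{3.2}$$

This is an algorithm with constant coefficients in the sense of Definition 2.1.

**Theorem 3.3.** *Let $S$ be a nonexpansive semigroup on $H$ with $\operatorname{Fix}(S)\ne\emptyset$, and let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Suppose that:*

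(i) *each $h_n/h_{n+1}$ is an integer, $h_n\to0$, and $l_nh_n\to\infty$;*

(ii) *$1\le m_{n+1}/m_n\le1+O(1/n)$, $\sum1/m_n=\infty$, and $l_n/m_n\to0$;*

(iii) *at least one of the following holds:*

- (a) *$l_n/(n\log n)\to\infty$, and $m_nh_n\ge n$ for large $n$;*
- (b) *$\limsup_{\|y\|\to\infty}\|T(h_0)y\|/\|y\|<1$.*

*If $w_0=0$, or if $\operatorname{Fix}(S)$ contains no line, then Algorithm 3.2 satisfies $x_n\to x^*$ and $w_n\to Fx^*$, where $x^*$ solves (1.1).*

Case (a) places no condition on the semigroup. With $j=n+16$, one admissible choice is
$$h_n=2^{-\lfloor\log_2\log j\rfloor},\qquad l_n=\bigl\lceil j\log j\sqrt{\log\log j}\,\bigr\rceil,\qquad m_n=\lceil j\log j\,\log\log j\rceil.\tag{3.3}$$
Condition (b) is the asymptotic shrinking property of Ogura and Yamada [18]. Under it one may take $m_n=n+1$ and $l_n=\lceil\sqrt{n+1}\,\rceil$, with the same $h_n$.

*Proof.* The letter $M$ denotes constants independent of $n$, which may change from line to line. Put
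$$\varepsilon_n=\frac1{m_n+1},\qquad\gamma_n=\frac1{l_n+1}.$$
By (i) and (ii),
$$\gamma_n\le\tfrac12,\quad\gamma_n\to0,\quad\varepsilon_n=o(\gamma_n),\quad\sum\varepsilon_n=\infty,\quad0\le\frac{\varepsilon_{n-1}}{\varepsilon_n}-1\le\frac Mn.\tag{3.4}$$

*Step 1. The limit point.* Call $p-T(\tau)p$ a *residual* if $p\in H$ and $\tau$ is a positive integer multiple of some $h_n$. Such times $\tau$ are dense in $[0,\infty)$, and each is a multiple of $h_n$ for all large $n$. Let $V$ be the closed span of the residuals, and let $L=V^\perp$.

If $c\in\operatorname{Fix}(S)$ and $e\in L$, then (2.3) with $y=c+e$ shows that $c+e\in\operatorname{Fix}(S)$. This has two consequences. First, (1.1) gives $Fx^*\in V$. Second, $V=H$ if $\operatorname{Fix}(S)$ contains no line. Under either hypothesis of the theorem, therefore, $w_0\in V$.

With $P_L$ the orthogonal projection onto $L$, set
$$u^*=x^*+P_L(u_0-x^*),\qquad Z^*=(u^*,Fx^*),\qquad Z_n=(u_n,w_n),\qquad Y_n=(y_n,z_n).$$
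Then $u^*\in\operatorname{Fix}(S)$. We apply Lemma 2.5 with $c=u^*$ throughout. By (2.2), the increments of $u_n$ and $w_n$ belong to $V$, so $Z_n-Z^*\in V\times V$ for all $n$.

Define a Lipschitzian operator on $H\times H$ by
$$\Phi(u,w)=\bigl(w+\eta(u-F^{-1}w),\ F^{-1}w-u\bigr).$$
If $\bar u,\bar w,\bar x$ are the differences of $u,w,F^{-1}w$ at two points, then
$$\langle\bar w+\eta(\bar u-\bar x),\bar u\rangle+\langle\bar x-\bar u,\bar w\rangle\ge\tfrac\eta2(\|\bar u\|^2+\|\bar x\|^2),\qquad\|\bar w\|\le\kappa\|\bar x\|.$$
Hence $\Phi$ is $\mu$-strongly monotone for some $\mu>0$. Since $u^*-x^*\in L$, we obtain
$$\langle\Phi(Z_n),Z_n-Z^*\rangle\ge\mu\|Z_n-Z^*\|^2+\langle Fx^*,u_n-x^*\rangle.\tag{3.5}$$

*Step 2. A change of variables.* Let $G_n=\frac12(I-\widehat R_n)$ act on each component of $H\times H$, and put
$$v_n=\bigl(-w_n-\eta(u_n-x_n),\ u_n-x_n\bigr),\qquad r_n=(u_n-R_n'u_n,\ 0).$$
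By (2.2), the last four lines of (3.2) become
$$Y_{n+1}=Y_n-G_nY_n+v_n,\qquad Z_{n+1}=Z_n+\varepsilon_nG_nY_n-\gamma_nr_n.\tag{3.6}$$
Both $\|G_nY_n\|$ and $\|Y_n-G_nY_n\|$ are at most $\|Y_n\|$.

Let $B_n=1+\max_{k\le n}\|Z_k\|$. Lemma 2.2 gives
$$\|x_{n+1}-x^*\|\le\vartheta\|x_n-x^*\|+\lambda\|w_n-Fx^*\|.$$
Thus $x_n$, $v_n$ and $r_n$ are $O(B_n)$, and (3.6) yields
$$\|Y_n\|\le MnB_n\qquad(n\ge1).\tag{3.7}$$

In case (b) there is a better bound. For some $\theta<1$ we have $\|T(\tau)y-c\|\le\theta\|y-c\|+M$ for all $y$ and all $\tau\ge h_0$. For large $n$, at least half the nodes of $R_n$ lie in $[h_0,\infty)$. Hence $\|\widehat R_ny\|\le\frac{1+\theta}2\|y\|+M$, and (3.2) gives
$$\|Y_n\|\le MB_n\qquad\text{in case (b).}\tag{3.8}$$

For $n\ge1$, define $\widetilde Z_n=Z_n+\varepsilon_{n-1}Y_n$. In both cases there are numbers $\beta_n$ with
$$\|\widetilde Z_n-Z_n\|\le\beta_nB_n,\qquad\beta_n\to0,\qquad\gamma_n\beta_n^2=o(\varepsilon_n).\tag{3.9}$$
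Indeed, take $\beta_n=Mn\varepsilon_n$ in case (a) and $\beta_n=M\varepsilon_n$ in case (b).

The terms $G_nY_n$ in (3.6) now cancel:
$$\widetilde Z_{n+1}=\widetilde Z_n-\gamma_nr_n+\varepsilon_nb_n,\qquad b_n=v_n-\Bigl(\frac{\varepsilon_{n-1}}{\varepsilon_n}-1\Bigr)Y_n=O(B_n).\tag{3.10}$$

Next, $\|w_{n+1}-w_n\|\le\varepsilon_n\|Y_n\|=o(B_n)$, and
$$\|x_{n+1}-F^{-1}w_{n+1}\|\le\vartheta\|x_n-F^{-1}w_n\|+\eta^{-1}\|w_{n+1}-w_n\|.$$
Since $B_n$ is nondecreasing, it follows that
$$\|x_n-F^{-1}w_n\|=o(B_n),\qquad v_n=-\Phi(Z_n)+o(B_n).\tag{3.11}$$

Put $a_n=\|\widetilde Z_n-Z^*\|^2$ and $\bar a_n=\max_{1\le k\le n}a_k$. Since $\beta_n\le\frac12$ eventually, (3.9) implies
$$B_n\le M(1+\sqrt{\bar a_n}).\tag{3.12}$$

*Step 3. The auxiliary sequences are almost orthogonal to the error.* We claim that there is a set $\mathcal N$ of indices such that
$$\sum_{n\in\mathcal N}\varepsilon_n<\infty,\qquad\langle Y_n,Z_n-Z^*\rangle=o(nB_n^2)\quad(n\to\infty,\ n\notin\mathcal N).\tag{3.13}$$
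In case (b) this follows from (3.8), with $\mathcal N=\emptyset$. Assume (a).

By (3.10) and (3.12),
$$1+\sqrt{\bar a_{n+1}}\le(1+M\gamma_n)(1+\sqrt{\bar a_n}).$$
Since $\sum_{k\le n}\gamma_k=o(\log n)$, we have $B_n=n^{o(1)}$.

Let $d_n=D(y_n)+D(z_n)$, where $D$ is the function of Lemma 2.5 for $R=R_n$. Part (iv) of that lemma, together with (3.6) and (3.7), gives
$$\|Y_{n+1}\|^2\le\|Y_n\|^2-\tfrac1{64}d_n^2+MnB_n^2.$$
Consequently $\sum_{k\le n}d_k^2=O(n^{21/10})$. Define
$$\mathcal N=\{n\ge1:d_n>n^{3/5}\}.$$
This set has $O(n^{9/10})$ elements in $(n/2,n]$. Summing over dyadic intervals shows that $\sum_{n\in\mathcal N}1/n<\infty$, and hence $\sum_{n\in\mathcal N}\varepsilon_n<\infty$.

Let $n\notin\mathcal N$ be large. Then $d_n\le n^{3/5}$, $\|Y_n\|\le n^{11/10}$ and $m_nh_n\ge n$. Lemma 2.5(iii) therefore gives
$$|\langle p-T(\tau)p,y_n\rangle|+|\langle p-T(\tau)p,z_n\rangle|=O(n^{4/5}),\tag{3.14}$$
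uniformly for $\|p\|\le Mn^{1/10}$ and for multiples $\tau$ of $h_n$ with $\tau\le Mn^{1/10}$.

By (ii), $m_k$ and $l_k$ grow at most polynomially in $k$, and we have shown the same for $\|Y_k\|$ and $\|Z_k\|$. Choose $\omega\in(0,1/10)$ so small that, with $N=\lfloor n^\omega\rfloor$, all four quantities are $O(n^{1/10})$ for $k\le N$. Split
$$Z_n-Z^*=(Z_n-Z_N)+(Z_N-Z_0)+(Z_0-Z^*).$$

For the first term, $\gamma_k=o(1/(k\log k))$ implies $\sum_{k=N}^n\gamma_k\to0$. Thus (3.9) and (3.10) give $\|Z_n-Z_N\|=o(B_n)$. By (3.7), its inner product with $Y_n$ is $o(nB_n^2)$.

For the second term, (3.6) expresses each component of $Z_N-Z_0$ as a linear combination of residuals at the points $\pm y_k,\pm z_k,u_k$ with $k<N$. The absolute values of the coefficients sum to at most $N$. The meshes are nested, so (3.14) applies to all these residuals. The inner product with $Y_n$ is therefore $O(Nn^{4/5})=o(n)$.

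For the third term, fix $\delta>0$. Since $Z_0-Z^*\in V\times V$, it lies within $\delta$ of a pair of fixed finite linear combinations of residuals. By (3.7) and (3.14), its inner product with $Y_n$ is at most $M\delta nB_n+o(n)$ in absolute value. As $\delta$ is arbitrary, (3.13) follows.

*Step 4. The main inequality.* Lemma 2.5(i), applied to $R_n'$, gives $\|r_n\|^2\le2\langle r_n,Z_n-Z^*\rangle$. Using (3.9), $\gamma_n\le\frac12$ and Young's inequality, we get
$$\begin{aligned}
\|\widetilde Z_n-Z^*-\gamma_nr_n\|^2&\le a_n-\gamma_n(1-\gamma_n)\|r_n\|^2+2\gamma_n\beta_nB_n\|r_n\|\\
&\le a_n-\tfrac14\gamma_n\|r_n\|^2+o(\varepsilon_n)B_n^2.
\end{aligned}$$
Since $b_n$ and $r_n$ are $O(B_n)$ and $\beta_n,\gamma_n,\varepsilon_n\to0$, equation (3.10) yields
$$a_{n+1}\le a_n-\tfrac14\gamma_n\|r_n\|^2+2\varepsilon_n\langle b_n,Z_n-Z^*\rangle+o(\varepsilon_n)B_n^2.$$

We estimate the inner product by (3.4), (3.5), (3.11) and (3.13). For $n\in\mathcal N$ we use (3.7) in place of (3.13). Since also $\|Z_n-Z^*\|^2=a_n+o(B_n^2)$, we obtain
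$$a_{n+1}\le(1-2\mu\varepsilon_n)a_n+\varepsilon_n\bigl(s_n+o(B_n^2)\bigr)+e_nB_n^2,\tag{3.15}$$
where
$$s_n=2\langle Fx^*,x^*-u_n\rangle-\frac{\gamma_n}{4\varepsilon_n}\|r_n\|^2,\qquad e_n=M\varepsilon_n\mathbf 1_{\mathcal N}(n),\qquad\sum e_n<\infty.$$

*Step 5. Boundedness and convergence.* We have $s_n\le MB_n$. By (3.12), there is $M_1\ge1$ such that, for large $n$, the expression $s_n+o(B_n^2)$ in (3.15) is at most $2\mu\max\{\bar a_n,M_1\}$. Hence
$$\max\{\bar a_{n+1},M_1\}\le(1+Me_n)\max\{\bar a_n,M_1\}$$
for large $n$. It follows that $\bar a_n$ and $B_n$ are bounded.

We next show that $\limsup s_n\le0$. Otherwise $s_n\ge\delta>0$ along a subsequence. Since $u_n$ is bounded and $\gamma_n/\varepsilon_n\to\infty$, we have $r_n\to0$ along it. Passing to a further subsequence, $u_n\rightharpoonup q$ and $R_n'u_n\rightharpoonup q$.

Fix a positive multiple $\tau$ of some $h_k$. Apply Lemma 2.5(ii) with $R=R_n'$, $y=u_n$ and $p=q$. Since $l_nh_n\to\infty$, the limit inequality is
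$$\tfrac12\|q-T(\tau)q\|^2\le0.$$
By density of these times, $q\in\operatorname{Fix}(S)$. But then $\delta\le2\langle Fx^*,x^*-q\rangle\le0$, a contradiction.

Lemma 2.3, applied to (3.15), now gives $a_n\to0$. By (3.9), $Z_n\to Z^*$, so $w_n\to Fx^*$. Finally, (3.11) and the continuity of $F^{-1}$ give $x_n\to x^*$. ∎

**Remark 3.4.** The condition $h_n\to0$ was used only to identify $\operatorname{Fix}(S)$ with the set of points fixed at all mesh times. Theorem 3.3 therefore holds, with the same proof, for a single nonexpansive mapping $T$ with a fixed point. Take $h_n=1$ and $T(k)=T^k$, and omit that condition.

**Remark 3.5.** On semigroups whose fixed point set contains no line, Theorems 3.1 and 3.3 concern the same type of algorithm and the same requirement of convergence from every initial state. Only the means differ.

Theorem 3.3 makes no claim of efficiency. The horizons (3.3) are long, no rate is asserted, and $y_n,z_n$ may be unbounded. Theorem 3.1 does not cover finite-dimensional spaces, integrals with horizons tending to zero, or algorithms required to converge only from a prescribed initial state.
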